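# On the Price of Transitivity for Optimal Assignment Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Assignments between the parts of structured objects can be turned into valid kernels in two ways. One may use a strong base kernel, for which optimal assignments are positive semidefinite. Alternatively, one may fix an ordering of every set of parts, which makes the assignments transitive but in general suboptimal. We determine how much of the first kernel the second approach can retain. For every strong kernel, the least possible loss factor is, up to universal constants, the number of levels of the tallest complete binary tree of objects along which the kernel values at least double. On sets of size $n$ the worst-case factor is exactly $n$, which the convolution kernel already achieves. For the Weisfeiler-Lehman optimal assignment kernel with $h$ iterations on graphs with at most $n$ vertices, the factor is $\Theta(\log\min\{h,n\})$, even for unlabelled graphs. The characterization also holds for correlated sampling.

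## 1 Introduction

Kernels for structured data usually represent an object by a set of parts and compare parts by a base kernel $k$. Convolution kernels [9] add the similarities of all pairs of parts, while optimal assignment kernels [8] use the best one-to-one correspondence. For $X,Y$ in the family $[\mathcal X]^n$ of $n$-element subsets of a finite set $\mathcal X$, the optimal assignment kernel is

$$K(X,Y)=\max_{B:X\to Y\text{ bijective}}\ \sum_{x\in X}k(x,B(x)).\tag{1}$$

This function can be indefinite [21]. Kriege, Giscard and Wilson [11] proved that it is valid, that is, positive semidefinite, whenever $k$ is *strong*, or equivalently induced by a hierarchy.

An earlier remedy restricts the bijections instead of the base kernel. The bijections $B_{XY}$ on a data set $\mathcal D\subseteq[\mathcal X]^n$ are *transitive* if $B_{YZ}\circ B_{XY}=B_{XZ}$. This amounts to choosing an ordering $\sigma_X:\{1,\dots,n\}\to X$ for each set and matching equal positions. We allow any joint probability distribution on the orderings and call

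$$K_\sigma(X,Y)=\mathbb E\sum_{i=1}^n k(\sigma_X(i),\sigma_Y(i))\tag{2}$$

a *transitive assignment kernel*. It is valid for every valid base kernel, and $K_\sigma\le K$.

Optimal assignments for a strong kernel need not be transitive. For the Dirac kernel and the sets $\{a,b\}$, $\{b,c\}$, $\{c,a\}$, going once around the three sets exchanges $a$ and $b$. Are they at least approximately transitive? We define the *price of transitivity* $\pi(k,\mathcal D)$ as the least $\alpha\ge1$ for which some $\sigma$ satisfies

$$K(X,Y)\le\alpha\,K_\sigma(X,Y)\quad\text{for all }X,Y\in\mathcal D.$$

We write $\pi(k)$ for its maximum over all $n$ and $\mathcal D$. The orderings may depend on the whole data set, and no limit is placed on the time to find them.

**Related work.** Pachauri et al. [19] compute transitive assignments by permutation synchronization, and Schiavinato et al. [20] derive graph kernels from transitive assignments. Kriege et al. [11] remark that the resulting pairwise assignments are not optimal, but do not quantify the loss. Vertex orderings based on colour refinement are also used in neural networks for graphs [18]. Some other kernels called transitive align vertices through common clusters [2]. Such alignments are not bijections and fall outside (2).

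The closest quantitative results concern correlated sampling, where one element is drawn from each of many distributions using shared randomness. For the Dirac kernel the loss is a factor of two [5, 10, 1], and this is optimal [3]. Li and Anantharam [13] obtain the factor $7.56$ for the expected *distance* under every ultrametric. Berger et al. [4] construct orderings of whole multisets whose Hamming distances are within a polylogarithmic factor of optimal. Bounds on distances give no guarantee on the similarity of sets that are far apart. Multiplicative approximation of similarities by hashing is studied by Chierichetti et al. [6], without the requirement that a hash value be an element of the set. We know of no previous superconstant lower bound on the price of a strong kernel. Binary subtrees play a role similar to ours in the Euclidean embedding of tree metrics [16, 12].

**Our contribution.** We introduce the *doubling height* $\eta(k)$ and prove $\pi(k)=\Theta(\eta(k)+1)$ for every individual strong kernel (Theorem 1). The same holds for correlated sampling (Corollary 2), so the constant factor for ultrametric distances has no counterpart for similarities. As a function of the set size alone, the worst price is exactly $n$ (Theorem 2). For the Weisfeiler-Lehman optimal assignment kernel it is $\Theta(\log\min\{h,n\})$ (Theorem 3). The main step is the lower bound. It uses two independent random binary trees that always intersect in a single path, and a bound on the energy of any rule for selecting a leaf.

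## 2 Preliminaries

A symmetric function $k:\mathcal X\times\mathcal X\to\mathbb R_{\ge0}$ is a *strong kernel* if $k(x,y)\ge\min\{k(x,z),k(z,y)\}$ for all $x,y,z$ [11]. We assume that $k$ is not identically zero. The inequality gives $k(x,x)\ge k(x,y)$, and applying it twice gives

$$k(x,y)>k(x,z)\ \Longrightarrow\ k(y,z)=k(x,z).\tag{3}$$

A kernel stays strong when objects are duplicated. It also stays strong when we add *padding objects*, which have similarity zero to everything, including themselves. As in [11], smaller sets are padded to size $n$. Since $k\ge0$, the weight of any partial matching is a lower bound on $K$.

For words $u,v$ we write $|u|$ for the length, $u\wedge v$ for the longest common prefix, and $u\preceq v$ if $u$ is a prefix of $v$. The empty word is $\varepsilon$.

An *embedding of height $m$* into a rooted tree is an injective map $\iota$ from the binary words of length at most $m$ to the vertices, such that $\iota(u\wedge v)$ is the lowest common ancestor of $\iota(u)$ and $\iota(v)$. The *Strahler number* $s(v)$ of a vertex is the largest height of an embedding into the subtree rooted at $v$. It does not increase from parent to child. At most one child of $v$ has Strahler number $s(v)$, because two such children would give a taller embedding.

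## 3 Doubling trees and hierarchies

We first define the parameter that governs the price in terms of kernel values. We then relate it to the shape of a hierarchy, which is the form needed to construct orderings.

**Definition 1 (Doubling Tree).** A *doubling tree of height $m$* for $k$ is a family $(x_a)_{a\in\{0,1\}^m}$ of objects such that all values $k(x_a,x_b)$ are positive and

$$k(x_a,x_b)\ge2\,k(x_a,x_{b'})\quad\text{whenever }|a\wedge b|>|a\wedge b'|.$$

The *doubling height* $\eta(k)$ is the largest height of a doubling tree.

**Lemma 1.** *For every doubling tree of a strong kernel there are positive weights $w(u)$ on the binary words of length at most $m$ such that $k(x_a,x_b)=w(a\wedge b)$, and $w(u0),w(u1)\ge2w(u)$ for $|u|<m$.*

*Proof.* Let $a,a'$ extend $u0$ and let $b$ extend $u1$. Then $k(x_a,x_{a'})>k(x_a,x_b)$, so (3) gives $k(x_{a'},x_b)=k(x_a,x_b)$. The same argument applies to a change of $b$. Hence the value depends only on $u$, and we call it $w(u)$. For $|u|=m$ put $w(u)=k(x_u,x_u)$. The doubling of the weights follows from Definition 1. ∎

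The objects of a doubling tree are distinct, and no two are duplicates of each other. Duplication and padding therefore leave $\eta$ unchanged. If $k_{\min}$ and $k_{\max}$ are the smallest and largest positive values of $k$, then

$$\eta(k)\le\min\{\log_2|\mathcal X|,\ \log_2(k_{\max}/k_{\min})\}.\tag{4}$$

The doubling height can be much smaller than both bounds. For example, $k(x,y)=\min\{x,y\}$ on any finite set of positive numbers has doubling height zero.

Fix an integer $j_0$ with $2^{j_0}\le k_{\min}$. For $j\ge j_0$, the relation $k(x,y)\ge2^j$ is an equivalence relation on $\{x:k(x,x)\ge2^j\}$. Its classes form level $j$ of a forest $F$, the *dyadic hierarchy*. The parent of a class is the class of the previous level that contains it.

Give the roots the weight $\omega(v)=2^{j_0}$ and the vertices of level $j>j_0$ the weight $\omega(v)=2^{j-1}$. The weights of the classes containing both $x$ and $y$ then add up to $k(x,y)$ rounded down to a power of two, or to zero if $k(x,y)=0$. Thus

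$$\tfrac12k(x,y)\le\sum_{v\ni x,y}\omega(v)\le k(x,y).\tag{5}$$

Write $X_v=X\cap v$. A bijection between $X$ and $Y$ matches at most $\min\{|X_v|,|Y_v|\}$ pairs inside $v$. As in the histogram intersection formula of [11], it follows that

$$K(X,Y)\le2\sum_{v\in F}\omega(v)\min\{|X_v|,|Y_v|\}.\tag{6}$$

**Lemma 2.** *The largest Strahler number $s^*$ in $F$ satisfies $s^*\le2\eta(k)+1$.*

*Proof.* It suffices to turn an embedding $\iota$ of height $2m$ into a doubling tree of height $m$. For $u=u_1\cdots u_r$ put $\hat u=u_10\,u_20\cdots u_r0$, and let $j(u)$ be the level of $\iota(\hat u)$. Appending a letter to $u$ raises $j(u)$ by at least two.

For $a\in\{0,1\}^m$ choose $x_a\in\iota(\hat a)$. Then $k(x_a,x_b)\ge2^{j(a\wedge b)}$. If $a\ne b$, the two objects lie in different children of $\iota(\widehat{a\wedge b})$, so also $k(x_a,x_b)<2^{j(a\wedge b)+1}$. Hence $|a\wedge b|>|a\wedge b'|$ implies

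$$k(x_a,x_b)\ge2^{j(a\wedge b')+2}>2k(x_a,x_{b'}).\qquad∎$$

## 4 Transitive kernels from hierarchies

Along a single path of the hierarchy the classes are nested, and sorting respects all of them at once. We use the Strahler numbers to split $F$ into few families of unrelated paths, and handle one family at a time.

Since the number of objects on a path varies from set to set, positions must be allocated to paths in a consistent way. The next lemma does this by a standard hashing step, which also appears in [14, 4].

**Lemma 3.** *Suppose that in each set $X\in\mathcal D$ some objects hold one token each, and that the tokens within a set are distinct. Then there are random orderings such that, for every token occurring in both $X$ and $Y$, its two holders receive the same position with probability at least $1/3$.*

*Proof.* Every token chooses a position uniformly and independently. Independently of this, the tokens are ranked in a uniformly random order. These choices are shared by all sets. Within a set, each chosen position goes to the holder of the first token that chose it. The other objects fill the free positions arbitrarily.

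Fix a common token of $X$ and $Y$. At most $2n-2$ other tokens occur in $X$ or $Y$, so the number $N$ of those choosing the same position has mean at most $2$. The fixed token precedes all $N$ of them with probability $\mathbb E[1/(1+N)]\ge1/3$, by Jensen's inequality. In that case it gets the position in both sets. ∎

**Proposition 1.** *Every strong kernel satisfies $\pi(k)\le6(s^*+1)\le12(\eta(k)+1)$.*

*Proof.* Fix $i\in\{0,\dots,s^*\}$. The vertices of $F$ with Strahler number $i$ form maximal downward paths. No vertex of one path is an ancestor of a vertex of another, since all vertices between them would also have Strahler number $i$. The top classes of these paths are therefore disjoint.

For a set $X$ and such a path $P$, list the objects of $X$ in the top class of $P$ so that $X_v$ is an initial segment for every $v\in P$. This is possible because these sets are nested. Give the $r$-th object the token $(P,r)$, and order the sets by Lemma 3.

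If $v\in P$ and $r\le\min\{|X_v|,|Y_v|\}$, then the token $(P,r)$ occurs in both $X$ and $Y$, and both holders lie in $v$. By (5), the similarities between the holders of common tokens add up to at least

$$\sum_{v:\,s(v)=i}\omega(v)\min\{|X_v|,|Y_v|\}.$$

The orderings retain at least one third of this sum in expectation.

Now choose $i$ uniformly at random, using the same value for all sets. By (6) we obtain $K_\sigma\ge K/(6(s^*+1))$. Lemma 2 gives the second inequality. ∎

Once $F$ and the random choices are fixed, each set is ordered without reference to the others. No synchronization problem has to be solved.

## 5 Lower bounds from random trees

We now show that no choice of orderings improves on Proposition 1 by more than a constant factor in the worst case. A position in the orderings selects one object from each set, so we begin with arbitrary selection rules.

### 5.1 Selecting a leaf of a random tree

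Fix a depth $L$ and put $\lambda=5/2$. For every word $v$ over $\mathbb Z_5$ of length less than $L$, draw $J_v\in\mathbb Z_5$ uniformly and independently. The *random tree of step $g\in\{1,2\}$* has root $\varepsilon$, and each of its vertices $v$ with $|v|<L$ has the two children $vJ_v$ and $v(J_v+g)$. It has $2^L$ leaves and contains a given word $v$ with probability $\lambda^{-|v|}$. We call any possible outcome a *tree of step $g$*.

The next lemma says that a selected leaf cannot be concentrated on few words at many levels simultaneously. Its proof adapts Lyons' comparison of percolation probabilities with electrical conductances [15]. Siblings are dependent in our trees, and we compensate for this with a quadratic term.

We use the following case of the Motzkin–Straus theorem [17]. For nonnegative numbers $y_j$ on the vertices of a triangle-free graph, the sum of $y_iy_j$ over the edges is at most $\frac14(\sum_jy_j)^2$. The pairs in $\mathbb Z_5$ that are not of the form $\{j,j+g\}$ form a five-cycle. Expanding $(\sum_jy_j)^2$ therefore gives

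$$\sum_jy_j^2+2\sum_jy_jy_{j+g}\ge\frac12\Big(\sum_jy_j\Big)^2.\tag{7}$$

**Lemma 4.** *Let $A$ be a leaf of the random tree of step $g$, chosen by any rule, and let $\mu(v)=\Pr[v\preceq A]$. Then*

$$E:=\sum_{|v|\le L}\lambda^{|v|}\mu(v)^2\le108.$$

*Proof.* Put $p(v)=\lambda^{|v|}\mu(v)$. For $|v|=L$ let $Z_v=p(v)$ and $e_v=p(v)^2$. For shorter words define

$$Z_v=p(v)+\max\{Z_{vJ_v},Z_{v(J_v+g)}\},\qquad e_v=p(v)^2+\frac25\sum_{j\in\mathbb Z_5}e_{vj}.$$

Then $Z_\varepsilon$ is the largest sum of $p$ along a path from the root to a leaf of the random tree. Hence

$$e_\varepsilon=\sum_v\lambda^{-|v|}p(v)^2=E=\mathbb E\sum_{v\preceq A}p(v)\le\mathbb EZ_\varepsilon.\tag{8}$$

Let $\psi(y)=(y+y^2/4)/27$. We prove by induction from the leaves that

$$t^2\,\psi(\Pr[Z_v\ge t])\le e_v\quad\text{for all }t>0.\tag{9}$$

If $p(v)\ge t$, this follows from $\psi(1)<1$. If $p(v)<t$ and $|v|=L$, the left side is zero.

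In the remaining case put $y=\Pr[Z_v\ge t]$ and $y_j=\Pr[Z_{vj}\ge t-p(v)]$. The variables $J_v,Z_{v0},\dots,Z_{v4}$ are independent, so

$$y=\frac25\sum_jy_j-\frac15\sum_jy_jy_{j+g}.$$

In particular $\sum_jy_j\ge\frac52y$. Together with (7), this gives

$$\frac25\sum_j\psi(y_j)=\frac1{27}\Big(y+\frac1{10}\Big(\sum_jy_j^2+2\sum_jy_jy_{j+g}\Big)\Big)\ge\frac1{27}\Big(y+\frac5{16}y^2\Big)=:\varphi.$$

Apply the induction hypothesis to the five children with threshold $t-p(v)$, and then minimize the resulting quadratic in $p(v)$. This yields

$$e_v\ge p(v)^2+(t-p(v))^2\varphi\ge t^2\frac{\varphi}{1+\varphi}.$$

It remains to check $\varphi/(1+\varphi)\ge\psi(y)$, which is equivalent to $\varphi-\psi(y)\ge\varphi\,\psi(y)$. The left side equals $y^2/432$. Since $y\le1$, the right side is at most $\frac{21}{16}\cdot\frac54\cdot\frac{y^2}{729}\le y^2/444$. This proves (9).

At the root, (9) gives $\Pr[Z_\varepsilon\ge t]\le27E/t^2$. By (8),

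$$E\le\int_0^\infty\min\{1,27E/t^2\}\,dt=2\sqrt{27E},$$

and so $E\le108$. ∎

Let $S$ be a tree of step $1$ and $T$ a tree of step $2$. The pairs $\{i,i+1\}$ and $\{j,j+2\}$ in $\mathbb Z_5$ share at most one element. Hence $S\cap T$ is a path starting at the root, and we denote its length by $c=c(S,T)$. If $a$ is a leaf of $S$ and $a'$ is a leaf of $T$, then $a\wedge a'$ lies on this path.

**Definition 2 (Realization).** A *$\gamma$-realization of depth $L$* assigns to every tree $S$ of step $1$ or $2$ a set $X_S\in[\mathcal X]^n$, and attributes each object of $X_S$ to a leaf of $S$. For all $S$ of step $1$ and $T$ of step $2$ we require $K(X_S,X_T)>0$ and

$$k(x,y)\le\gamma\,\lambda^{\ell-c}\,\frac{2^cK(X_S,X_T)}{n}\quad\text{for all }x\in X_S,\ y\in X_T.\tag{10}$$

Here $c=c(S,T)$, and $\ell\le c$ is the length of the common prefix of the leaves to which $x$ and $y$ are attributed.

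**Lemma 5.** *Let $\mathcal D$ be the family of sets of a $\gamma$-realization of depth $L$. Let $f$ be a random map with $f(X)\in X$ such that*

$$K(X,Y)\le\alpha n\,\mathbb E\,k(f(X),f(Y))\quad\text{for all }X,Y\in\mathcal D.$$

*Then $\alpha\ge(L+5)/(330\gamma)$. In particular, $\pi(k,\mathcal D)\ge(L+5)/(330\gamma)$.*

*Proof.* Draw $S$ of step $1$ and $T$ of step $2$, independently of each other and of $f$. At a common inner vertex the two trees have a common child with probability $5\cdot(2/5)^2=4/5$. Thus $\Pr[c\ge j]=(4/5)^j$ for $j\le L$, and

$$\mathbb E(5/4)^c=1+\sum_{j=1}^L\big((5/4)^j-(5/4)^{j-1}\big)(4/5)^j=1+L/5.$$

Let $A$ and $A'$ be the leaves to which $f(X_S)$ and $f(X_T)$ are attributed, and put $\ell=|A\wedge A'|$. For fixed $S$ and $T$, the hypothesis and (10) give

$$(5/4)^c\le\alpha\gamma\,\mathbb E_f\lambda^\ell.\tag{11}$$

Now fix $f$ instead. Then $A$ and $A'$ are independent. With $\mu(v)=\Pr[v\preceq A]$ and $\mu'(v)=\Pr[v\preceq A']$, we have $\Pr[\ell\ge j]=\sum_{|v|=j}\mu(v)\mu'(v)$. The identity $\lambda^\ell=\frac25+\frac35\sum_{j=0}^\ell\lambda^j$, the Cauchy–Schwarz inequality and Lemma 4 give

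$$\mathbb E_{S,T}\lambda^\ell=\frac25+\frac35\sum_v\lambda^{|v|}\mu(v)\mu'(v)\le\frac25+\frac35\cdot108<66.$$

Averaging (11) over $S$ and $T$ yields $1+L/5\le66\alpha\gamma$.

For the last claim take $f(X)=\sigma_X(i)$ with a uniformly random position $i$. Then $n\,\mathbb E\,k(f(X),f(Y))=K_\sigma(X,Y)$. ∎

### 5.2 The price of a strong kernel

We next find a realization inside an arbitrary doubling tree. Weights in different branches may differ enormously, so the five children of a word have to be chosen according to the weights.

**Proposition 2.** *Every strong kernel satisfies $\pi(k)\ge(\eta(k)+1)/3960$.*

*Proof.* Take a doubling tree $(x_b)$ of height $m=\eta(k)$, with weights $w$ from Lemma 1, and put $L=\lfloor m/6\rfloor$. We assign a binary word $\beta(v)$ of length at most $6|v|$ to every word $v$ over $\mathbb Z_5$ of length at most $L$, starting with $\beta(\varepsilon)=\varepsilon$.

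Given $\beta(v)$ with $|v|<L$, begin with the list containing only $\beta(v)$. Four times, replace a word $u$ of least weight in the list by $u0$ and $u1$. The weights of the replaced words are nondecreasing. Let $\theta(v)$ be the last of these weights. The five remaining words $u_0,\dots,u_4$ have weight at least $\theta(v)$, and the longest common prefix of any two of them is a replaced word. Put $\beta(vj)=u_j00$. Then, for all $i\ne j$,

$$w(\beta(v))\le w(\beta(vi)\wedge\beta(vj))\le\theta(v)\le\tfrac14w(\beta(vj)).\tag{12}$$

For $a\in\mathbb Z_5^L$ choose $z_a=x_b$ for some $b\succeq\beta(a)$. These objects are distinct. Let $X_S=\{z_a:a\text{ is a leaf of }S\}$, so that $n=2^L$, and attribute $z_a$ to $a$. We show that this is a $2$-realization.

Let $v$ be the last vertex of $S\cap T$, so $|v|=c$. Each tree has $2^{L-c}$ leaves below $v$. Matching the corresponding objects gives

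$$K(X_S,X_T)\ge n2^{-c}w(\beta(v))>0.$$

Consider leaves $a$ of $S$ and $a'$ of $T$, and put $\ell=|a\wedge a'|$.

- If $\ell<c$, then $a\wedge a'$ is a proper prefix of $v$. Repeated use of (12) gives $k(z_a,z_{a'})\le\theta(a\wedge a')\le4^{\ell-c}w(\beta(v))$. This implies (10), since $4\ge\lambda$.
- If $\ell=c<L$, then $a$ and $a'$ pass through different children $vi$ and $vj$. There are $n2^{-c-1}$ objects of $X_S$ below $vi$ and as many objects of $X_T$ below $vj$. Every pair between these groups has similarity $k(z_a,z_{a'})$. Matching the groups gives (10) with $\gamma=2$.
- If $\ell=c=L$, then (10) follows from $k(z_a,z_{a'})\le K(X_S,X_T)$.

Lemma 5 now gives $\pi(k)\ge(L+5)/660\ge(m+1)/3960$. ∎

Propositions 1 and 2 together prove the main result.

**Theorem 1.** *For every strong kernel $k$,*

$$\frac{\eta(k)+1}{3960}\le\pi(k)\le12\,(\eta(k)+1).$$

The kernel $2^{|a\wedge b|}$ on $\{0,1\}^m$ has doubling height $m$. With (4), this determines the dependence on the number of objects.

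**Corollary 1.** *The supremum of the price over all strong kernels on $N\ge2$ objects is $\Theta(\log N)$.*

The lower bound used only one position at a time, so it also applies to correlated sampling. For distributions $P,Q$ on $\mathcal X$, let $K(P,Q)$ be the largest value of $\mathbb E\,k(x,y)$ over their couplings. Let $\pi^*(k)$ be the infimum of all $\alpha$ such that every finite family of distributions admits jointly distributed samples $\xi_P\sim P$ with $K(P,Q)\le\alpha\,\mathbb E\,k(\xi_P,\xi_Q)$ for all pairs.

**Corollary 2.** *The bounds of Theorem 1 also hold for $\pi^*(k)$. In particular, $\pi^*(k)=\Theta(\log h)$ for the kernel $k(x,y)=|x\wedge y|$ on words of length $h\ge2$ over any finite alphabet with at least two letters.*

*Proof.* For the lower bound, take the uniform distributions on the sets in Proposition 2. Their optimal coupling values are at least $K(X,Y)/n$, and the samples form a random map $f$ as in Lemma 5.

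For the upper bound, first suppose that all probabilities are multiples of $1/n$. Represent each distribution by a set of $n$ objects, using duplicates. By Birkhoff's theorem, $K(P,Q)$ is $1/n$ times the optimal assignment value. Apply Proposition 1 and output the object at a common uniformly random position. General distributions follow by approximation, since $K(P,Q)$ is continuous and the joint laws of finitely many samples form a compact set.

For the prefix kernel, (4) gives $\eta\le\log_2h$. Conversely, let $m=\lfloor\log_2h\rfloor$. Let $x_a$ have the letter $a_i$ at position $2^{i-1}+1$ for $1\le i\le m$, and zeros elsewhere. Then $k(x_a,x_b)=2^{|a\wedge b|}$ for $a\ne b$, and $k(x_a,x_a)=h\ge2^m$. This is a doubling tree of height $m$. ∎

The common prefix length is the number of accepted draft tokens in the drafter-invariant speculative decoding of Daliri et al. [7].

### 5.3 Sets of fixed size

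If the sets are ordered independently and uniformly, then for $X\ne Y$ we obtain

$$K_\sigma(X,Y)=\frac1n\sum_{x\in X}\sum_{y\in Y}k(x,y)\ge\frac1nK(X,Y),$$

which is a multiple of the convolution kernel. Also $K_\sigma(X,X)=K(X,X)$. Hence $\pi(k,\mathcal D)\le n$. On sufficiently deep hierarchies, optimizing the orderings does not improve this guarantee.

**Theorem 2.** *For every $n$, the supremum of $\pi(k,\mathcal D)$ over all strong kernels and all data sets of $n$-element sets is exactly $n$.*

*Proof.* Fix $L\ge2$. The objects are the words over $\{1,\dots,n\}$ of length at most $L$, with the strong kernel $k(u,v)=L^{|u\wedge v|}$, and $n-1$ padding objects. For $|a|=L$, let $X_a$ consist of $a$ and the padding objects. For $|u|<L$, let $Y_u=\{u1,\dots,un\}$.

Fix orderings of all these sets. Given $a$ and $1\le c\le L$, put $u=a_1\cdots a_{c-1}$, and let $I_c$ be the position of $ua_c$ in $Y_u$. We have $K(X_a,Y_u)=L^c$. The orderings achieve $L^c$ if $a$ has position $I_c$ in $X_a$, and $L^{c-1}$ otherwise.

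Choose $a$ uniformly at random. Given $a_1,\dots,a_{c-1}$, the position $I_c$ is uniform. Hence $I_1,\dots,I_L$ are independent and uniform. If $N_i$ counts the indices $c$ with $I_c=i$, then

$$\mathbb E\max_iN_i\le\frac Ln+\Big(\sum_i\operatorname{Var}N_i\Big)^{1/2}\le\frac Ln+\sqrt L.$$

The position of $a$ agrees with $I_c$ for at most $\max_iN_i$ values of $c$. The average of $K_\sigma(X_a,Y_u)/K(X_a,Y_u)$ over $a$ and $c$ is therefore at most $1/n+1/\sqrt L+1/L$. By linearity the same holds for random orderings. Letting $L\to\infty$ proves the theorem. ∎

## 6 Graph kernels from vertex orderings

The vertex and edge optimal assignment kernels of [11] have base kernels with values in $\{0,1\}$. Their doubling height is zero, so their price is bounded by a constant. We show that colour refinement makes the price unbounded.

Let $\tau_0$ be the vertex labelling, which is constant for unlabelled graphs. The colour $\tau_{t+1}(u)$ encodes $\tau_t(u)$ together with the multiset of the colours $\tau_t$ of the neighbours of $u$. The Weisfeiler-Lehman optimal assignment kernel (WL-OA) is (1) applied to vertex sets, with the strong base kernel [11]

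$$k(u,v)=|\{t\in\{0,\dots,h\}:\tau_t(u)=\tau_t(v)\}|.$$

Let $\pi_{\mathrm{WL}}(n,h)$ be the supremum of its price over finite data sets of graphs with at most $n$ vertices, padded to size $n$. The lower bound of Theorem 1 does not apply directly, because the sets must now be vertex sets of whole graphs.

**Theorem 3.** *For $n,h\ge2$ we have $\pi_{\mathrm{WL}}(n,h)=\Theta(\log\min\{h,n\})$. The lower bound holds already for unlabelled graphs.*

*Proof.* *Upper bound.* By (4), $\eta\le\log_2(h+1)$. On the disjoint union of two of the graphs, the partition into colour classes is stable after at most $2n-1$ steps. Hence every value of $k$ is less than $2n$ or equal to $h+1$. A doubling tree of height $m\ge1$ has a value that is at least $2^{m-1}$ and less than $h+1$. Thus also $\eta\le\log_2n+2$, and Proposition 1 applies.

*Construction.* Put $L=\lfloor\log_8\min\{h,n\}\rfloor-1$. We may assume $L\ge1$, since the price is always at least one. Let $M$ be the largest multiple of $4^L$ with $2^{L+3}M\le n$. Then $M>0$ and $2^LM>n/16$.

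For $a\in\mathbb Z_5^L$, with letters read as $0,\dots,4$, we build a graph $C_a$ from a cycle on $\mathbb Z_M$. For each $0\le j<L$, attach $5j+a_{j+1}+1$ pendant vertices to every cycle vertex that is divisible by $4^j$ but not by $4^{j+1}$. The number of vertices of $C_a$ is at most

$$M+\sum_{j\ge0}\tfrac34\,4^{-j}M\cdot5(j+1)<8M.$$

Let $G_S$ be the disjoint union of the graphs $C_a$ over the leaves $a$ of $S$. It has fewer than $n$ vertices. Let $X_S$ be its padded vertex set. Attribute the vertices of $C_a$ to $a$, and the padding objects to any leaf. We need two estimates.

*Upper estimate.* Let $\ell=|a\wedge a'|<L$. The degree $5\ell+a_{\ell+1}+3$ does not occur in $C_{a'}$, but it occurs within distance $4^\ell+1$ of every vertex of $C_a$. The colour $\tau_{r+1}(u)$ determines the set of degrees occurring within distance $r$ of $u$, by induction on $r$. Hence vertices $u\in C_a$ and $v\in C_{a'}$ have different colours from step $4^\ell+2$ on, and

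$$k(u,v)\le4^\ell+2\le3\cdot4^\ell.\tag{13}$$

*Lower estimate.* Let $|a\wedge a'|\ge c$. Then $C_a$ and $C_{a'}$ differ only in the numbers of pendant vertices at multiples of $4^c$. Let $\delta(i)$ be the distance from the cycle vertex $i$ to the nearest such multiple. By induction on $t$, for $t\le\delta(i)$ the vertex $i$ has the same colour $\tau_t$ in both graphs, and so do its pendant vertices.

Since $\delta(i)\le4^L\le h$, the two copies of $i$ have similarity at least $\delta(i)+1$. The average of $\delta(i)+1$ over the cycle is at least $4^c/4$. Matching the two cycles therefore has weight at least $M4^c/4$.

*Realization.* Let $S$ and $T$ have steps $1$ and $2$, and let $c=c(S,T)$. Each has $2^{L-c}$ leaves below the last common vertex. Pairing the corresponding components and using the lower estimate gives

$$K(X_S,X_T)\ge2^{L-c}M\,\frac{4^c}4\ge\frac{n\,2^{-c}\,4^c}{64}.$$

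For $\ell<L$, this and (13) give (10) with $\gamma=192$. If $\ell=L$, then $c=L$ and the two graphs have a common component. In that case $K(X_S,X_T)\ge M(h+1)\ge n2^{-L}(h+1)/16$, and (10) holds because $k\le h+1$. For padding objects (10) is trivial.

We have constructed a $192$-realization of depth $L$, and Lemma 5 gives the lower bound. ∎

## 7 Conclusions and future work

The doubling height determines, up to constant factors, how well fixed orderings can reproduce the optimal assignment kernel of a strong base kernel. Sorting along paths and hashing attain this order. Since the price is unbounded, even for WL-OA, the valid kernels of Kriege et al. cannot in general be approximated within a constant factor by averages of transitive assignments.

The constants in Theorems 1 and 3 are far apart, so our lower bound says nothing about the values $h\le7$ used in [11]. We have not measured the price on benchmark data. Proposition 2 uses sets of size exponential in the doubling height, and it remains open to determine the price of a given kernel for a given smaller set size.
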